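\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Rec}{\mathsf R}
\newcommand{\Pov}{\mathsf E}
\newcommand{\dist}{\mathsf d}
\newcommand{\ii}{\mathrm i}
\newcommand{\xmin}{x_{\min}}
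\newcommand{\xmax}{x_{\max}}
\newcommand{\hs}[1]{\|#1\|_{\rm HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\Ent}{Ent}

\title{Minimax Analysis of Coherent Imaging over All Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The statistical theory of multilook coherent imaging starts from the data $y_l=A_lX_ow_l+z_l$, $l=1,\dots,L$, where $X_o=\diag(x_o)$ is the image, $w_l$ is speckle and $z_l$ is additive noise of variance $\sigma_z^2$. For Gaussian $m\times n$ operators and image classes of complexity $k$, the minimax risk is known to be of order $\max(\sigma_z^4,m^2,n^2)k\log n/(m^2nL)$. In an ideal optical system, however, $z_l$ is the shot noise of one particular detector, namely holography. We optimize over every measurement of the light that quantum mechanics permits. Let $M=\max(m,n)$ and $\nu=\min(1,M/\sigma_z^2)$. We show that the best receiver that measures $b$ looks at a time, and serves all classes of complexity $k$, has risk
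\[
\min\Bigl\{1,\ \frac{M^2\,k\log n}{m^2nL\,\nu\,\eta_b}\Bigr\},\qquad
\eta_b=\min\Bigl\{1,\ \nu+\frac mn+\frac1m+\frac{bm\nu}{n}\Bigr\}.
\]
This holds up to constants if $b=1$ or $b\nu\ge\log n$, and up to a factor $\log n$ otherwise. Holography corresponds to $\eta=\nu$. The formula determines when holography is the best way to detect a look. It also shows that a joint measurement of about one photon per pixel replaces $\sigma_z^4$ by $M\sigma_z^2$. No receiver can improve on that, and every receiver that detects the looks separately, even adaptively, can be worse by a factor of order $\sqrt n$. The separation persists, up to logarithms, for a fixed random Fourier aperture.
\end{abstract}

\section{Introduction}

\subsection{Motivation and main objective}

Digital holography, coherent lidar and optical coherence tomography form images from light scattered by a rough object. The usual statistical model for such systems is
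\begin{equation}\label{eq:model}
y_l=A_lX_ow_l+z_l,\qquad l=1,\dots,L.
\end{equation}
Here $X_o=\diag(x_o)$ contains the $n$ unknown amplitudes, $A_l$ is the known $m\times n$ forward operator of the $l$th look, $w_l$ is standard Gaussian speckle, and $z_l$ is white Gaussian noise of variance $\sigma_z^2$. For Gaussian operators and image classes of complexity $k$, \citet{XJM} found the minimax risk per pixel to be of order
\begin{equation}\label{eq:known}
\frac{\max(\sigma_z^4,m^2,n^2)\,k\log n}{m^2nL}.
\end{equation}

One would like to read \eqref{eq:known} as the fundamental limit of coherent imaging. But the two noises in \eqref{eq:model} do not have the same status. Speckle is present in the light before it reaches the instrument. In a shot-noise-limited optical system, the additive noise is not. What arrives is a field in $m$ modes with complex amplitudes
\begin{equation}\label{eq:field}
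\alpha_l=\sigma_z^{-1}A_lX_ow_l,\qquad w_1,\dots,w_L\overset{\rm i.i.d.}{\sim}\CN(0,I_n),
\end{equation}
in units where $|\alpha_{lj}|^2$ is the mean number of photons in mode $j$. Thus $\sigma_z^{-2}$ measures the brightness of the return. Holography, or heterodyne detection, mixes this field with a strong reference beam. An ideal detector of this kind outputs $\alpha_l$ plus $\CN(0,I_m)$ noise \citep{YS}. After rescaling, this is the complex form of \eqref{eq:model}.

So \eqref{eq:known} is the limit of one detector. The same light could be sent to photon counters, passed first through an interferometer, or stored and measured together with later looks. This leads to three questions.
\begin{enumerate}
\item Is the factor $\sigma_z^4$ imposed by the light or by the detector?
\item If the looks must be detected one at a time, what is the best detector, and when is it holography?
\item How much is gained by measuring several looks together, and how many are needed?
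\end{enumerate}
We answer them by including the receiver in the minimax problem.

\subsection{Notations}

We fix $0<\xmin<\xmax$ and $\kappa\ge1$. The positive constants $c,C,n_0$, with or without subscripts, depend only on these three numbers. Unsubscripted constants may change from line to line, and $\asymp$, $\gtrsim$ hide such constants. Images lie in $\Bc=[\xmin,\xmax]^n$. For $x,x'\in\Bc$ we write
\[
\theta=(x_i^2)_{i\le n},\qquad \Theta=\diag(\theta),\qquad d=\theta-\theta',\qquad D=\diag(d),
\]
so that $\|d\|\asymp\|x-x'\|$ and $\|d\|_\infty\le\xmax^2$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\hs{\cdot}$ is the Hilbert--Schmidt norm. The $i$th column of $A_l$ is $a_{li}$, and $P_l$ is the orthogonal projection onto the range of $A_l^*$. We use $\tr$ for matrices and $\Tr$ for operators on Fock space. The Hellinger affinity of two laws is $\Aff(\PP,\PP')=\int\sqrt{d\PP\,d\PP'}$.

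\subsection{Organization of the paper}

Section~\ref{sec:main} defines receivers and states the results, and Section~\ref{sec:related} compares them with earlier work. Section~\ref{sec:prelim} collects the tools. Sections~\ref{sec:lower} and~\ref{sec:ultimate} prove the lower bounds, and Section~\ref{sec:upper} proves the upper bound. The auxiliary lemmas and the results for a fixed aperture are proved in the appendix.

\section{Our main contributions}\label{sec:main}

\subsection{The choice of receivers and image classes}

The light in $r$ modes is described on the Fock space $\bigoplus_{t\ge0}\operatorname{Sym}^t(\CC^r)$, whose $t$th summand holds the states with $t$ photons. A field with amplitudes $\alpha\in\CC^r$ is the unit vector
\[
|\alpha\rangle=e^{-\|\alpha\|^2/2}\bigoplus_{t\ge0}\frac{\alpha^{\otimes t}}{\sqrt{t!}}.
\]
A \emph{measurement} is a measure $\Pov$ on a standard Borel space whose values are positive operators and whose total mass is the identity. Given $\alpha$, its outcome has law $\langle\alpha|\Pov(\cdot)|\alpha\rangle$. This covers every physical detection scheme, including those with nonlinear optics or quantum computation \citep{Holevo}. Holography is $\Pov(dy)=\pi^{-r}|y\rangle\langle y|\,dy$. Photon counting in an orthonormal basis $u_1,\dots,u_r$ gives independent Poisson counts with means $|u_j^*\alpha|^2$.

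\begin{definition}
A \emph{$b$-look receiver} consists of a fixed partition of the looks into consecutive batches of size at most $b$, and a measurement of all the modes of each batch. That measurement may depend on $A_1,\dots,A_L$, on an independent random seed, and on the outcomes of the earlier batches.
\end{definition}

A $1$-look receiver is an arbitrary adaptive scheme that keeps only classical records between looks. An $L$-look receiver is unrestricted. Given a receiver $\Rec$ and a class $\Cc\subset\Bc$, put
\[
R_2(\Rec,\Cc)=\inf_{\widehat x}\sup_{x_o\in\Cc}\E\Bigl[\frac{\|\widehat x-x_o\|^2}{n}\Bigr].
\]
The estimator sees the outcomes, the operators and the seed. We write $\PP_x$ for the law of the outcomes given the operators and the seed.

Following \citet{XJM}, we measure the complexity of a class by its covering numbers. For $k\ge1$, let $\Fc_k$ be the family of sets $\Cc\subset\Bc$ that can be covered by $(n^\kappa/\varepsilon)^k$ Euclidean balls of radius $\varepsilon$, for every $0<\varepsilon\le1$. It includes piecewise polynomial images and ranges of Lipschitz generators with $O(k)$ parameters. For large $n$, the whole box $\Bc$ belongs to $\Fc_n$.

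\subsection{Main theoretical results for independent $A_l$s}

In this subsection $A_1,\dots,A_L$ are independent with i.i.d.\ $\CN(0,1)$ entries, $\sigma_z>0$ is arbitrary, and
\begin{equation}\label{eq:standing}
n\ge n_0,\qquad m\ge(\log n)^2,\qquad 1\le b\le L\le n^\kappa.
\end{equation}
Define
\begin{equation}\label{eq:params}
M=\max(m,n),\quad \nu=\min\Bigl(1,\frac{M}{\sigma_z^2}\Bigr),\quad J=\frac{\nu m^2}{M^2},\quad
\eta_b=\min\Bigl\{1,\ \nu+\frac mn+\frac1m+\frac{bm\nu}{n}\Bigr\}.
\end{equation}
Up to constants, $\nu$ is the mean number of photons per illuminated mode, truncated at one. We will see that $J$ is the information that one look carries about one pixel, and that $\eta_b$ is the fraction of it that a $b$-look receiver can extract. In this notation \eqref{eq:known} equals $k\log n/(nLJ\nu)$.

\begin{theorem}\label{thm:upper}
There is a nonadaptive $b$-look receiver $\Rec$ such that, for every $k\ge1$ and every $\Cc\in\Fc_k$,
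\[
R_2(\Rec,\Cc)\le C\min\Bigl\{1,\frac{k\log n}{nLJ\eta_b}\Bigr\}.
\]
\end{theorem}

For the converse, let $\eta_1^+=\eta_1$, and let $\eta_b^+=\min\{1,\eta_b+m(\log n)/n\}$ for $b\ge2$.

\begin{theorem}\label{thm:lower}
Suppose that $k\log n\le n$. Every $b$-look receiver $\Rec$ satisfies
\[
\sup_{\Cc\in\Fc_k}R_2(\Rec,\Cc)\ge c\min\Bigl\{1,\frac{k\log n}{nLJ\eta_b^+}\Bigr\}
\qquad\text{and}\qquad
R_2(\Rec,\Bc)\ge c\min\Bigl\{1,\frac{1}{LJ\eta_b^+}\Bigr\}.
\]
\end{theorem}

We have $\eta_b^+\le2\eta_b$ if $b=1$, if $b\nu\ge\log n$, or if $m^2\log n\le n$. In each of these cases, the two theorems give
\begin{equation}\label{eq:rate}
\inf_{b\text{-look }\Rec}\ \sup_{\Cc\in\Fc_k}R_2(\Rec,\Cc)\asymp\min\Bigl\{1,\frac{k\log n}{nLJ\eta_b}\Bigr\}.
\end{equation}
In the remaining cases they determine the left side within a factor $C\log n$.

In \eqref{eq:rate} the instrument is built before the image class is specified, as it is in \eqref{eq:model}. The next result allows a receiver that is designed for the class and has unlimited memory.

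\begin{theorem}\label{thm:ultimate}
Suppose that $k\log n\le n$. There is a class $\Cc\in\Fc_k$ on which every receiver has risk at least $c\min\{1,k\log n/(nLJ)\}$. If also $m\ge n$ or $\sigma_z^2\le\max(n,mL)$, then
\[
\sup_{\Cc\in\Fc_k}\ \inf_{\Rec}R_2(\Rec,\Cc)\asymp
\min\Bigl\{1,\frac{\max(m,n)\max(\sigma_z^2,m,n)\,k\log n}{m^2nL}\Bigr\}.
\]
\end{theorem}

The expected number of photons in the whole experiment is of order $nmL/\sigma_z^2$. The condition $\sigma_z^2\le mL$ therefore asks for about one photon per pixel in total.

\subsection{Interpretation of results}

Three receivers suffice for Theorem~\ref{thm:upper}. The table lists their guarantees in the undersampled, dim regime $m\le n\le\sigma_z^2$, where a look contains about $m\nu$ photons.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\toprule
Receiver & Efficiency & Risk divided by $k\log n/(nL)$\\
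\midrule
Holography & $\nu$ & $\sigma_z^4/m^2$\\
Mode sorting and counting & $m/n+1/m$ & $\min\{n^2\sigma_z^2/m^3,\ n\sigma_z^2/m\}$\\
Joint detection of $b\ge Cn/m$ looks & $\min(1,bm\nu/n)$ & $\max\{n\sigma_z^2/m^2,\ n\sigma_z^4/(bm^3)\}$\\
\bottomrule
\end{tabular}
\end{center}

\begin{remark}[When is holography optimal?]
The rate \eqref{eq:known} is also exact for holography in our complex model; see Sections~\ref{sec:ultimate} and~\ref{sec:holo}. Suppose it is below one. Then holography is rate optimal among $1$-look receivers if and only if
\[
\nu\gtrsim\min\Bigl(1,\frac mn\Bigr)+\frac1m .
\]
With full sampling, this requires about one photon per mode. With undersampling it requires much less. For $m\le\sqrt n$, one photon per \emph{look} is enough. In this range the factor $\sigma_z^4$ cannot be removed by any better way of detecting individual looks.
\end{remark}

\begin{remark}[What does storing the light gain?]
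A batch with $bm\nu\ge n$, that is, with about $n$ photons, attains the limit of Theorem~\ref{thm:ultimate}. The gain over $1$-look receivers is $1/\eta_1$, which is at most of order $\sqrt n$. This order is reached. Take $m\asymp\sqrt n$, $\sigma_z^2=n^{3/2}$ and $L\asymp nk\log n$. Then every $1$-look receiver has worst-case risk of order one, while an $n$-look receiver has risk $O(n^{-1/2})$.

The gap does not come from hiding the class from the receiver. For the known class $\Bc$, the same $m$ and $\sigma_z$, and $L=n^2$, the two risks are at least $c$ and at most $Cn^{-1/2}\log n$.
\end{remark}

\begin{remark}[Scope]
We assume that thermal background is negligible. This suits optical systems, but not microwave radar or ultrasound, where the additive noise is already in the field. The results concern information only. We give no efficient implementation of the joint receiver or of the estimator. Two questions remain open. One is the logarithmic gap for $2\le b<(\log n)/\nu$. The other is how much a receiver tailored to a class with $k\ll n$ can gain when $\eta_b\ll1$.
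\end{remark}

\subsection{Fixed $A$ model}

Real systems observe the scene through a fixed aperture. Let $A_1=\dots=A_L=A$, where $AA^*=nI_m$. Any $m$ rows of the unnormalized Fourier matrix, in one or two dimensions, have this property. A circular pupil is one example. Let $\sigma_z^2\ge n$, so that $\nu=n/\sigma_z^2$, and keep $n\ge n_0$ and $b\le L\le n^\kappa$. The part of an image difference that passes the aperture is measured by
\[
\dist_A(x,x')=\hs{ADA^*}/n .
\]

\begin{theorem}\label{thm:aperture}
For all $x,x'\in\Bc$, every receiver has $\KL(\PP_x\|\PP_{x'})\le C\nu L\,\dist_A(x,x')^2$, and holography has $\KL(\PP_x\|\PP_{x'})\le C\nu^2L\,\dist_A(x,x')^2$. If $b\ge m/\nu$, there is a $b$-look receiver, not depending on $A$, with
\[
\Aff(\PP_x,\PP_{x'})\le\exp\bigl(-c\nu L\,\dist_A(x,x')^2\bigr)\qquad\text{for all }x,x'\in\Bc .
\]
With this receiver, each $\Cc\in\Fc_k$ has an estimator with $\sup_{x\in\Cc}\E\,\dist_A(\widehat x,x)^2\le Ck\log n/(\nu L)$.
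\end{theorem}

Thus one receiver is optimal, up to constants, for every aperture and every pair of images. For some apertures simpler receivers may do as well. For a thinned Fourier aperture they do not.

\begin{theorem}\label{thm:fourier}
Form $A$ by keeping each row of the Fourier matrix independently with probability $p\ge C\sqrt{(\log n)/n}$, and let $m$ be the number of rows kept. With probability at least $3/4$, the following hold for this fixed $A$ and all $k\le n/\log n$.
\begin{enumerate}
\item Every $1$-look receiver has $\sup_{\Cc\in\Fc_k}R_2(\Rec,\Cc)\ge c\min\{1,k\log n/(nLJ\eta_1\log^4n)\}$.
\item If $bm\nu\ge n$, some $b$-look receiver has $\sup_{\Cc\in\Fc_k}R_2(\Rec,\Cc)\le Ck\log n/(nLJ)$.
\end{enumerate}
\end{theorem}

\section{Related works}\label{sec:related}

Three lines of work are close to ours.

\begin{enumerate}
\item \emph{Minimax theory of coherent imaging.} Recovery guarantees for \eqref{eq:model} were obtained by \citet{ZJM} and \citet{CJMMJ}. The rate \eqref{eq:known} is due to \citet{XJM}, who work with real variables. \citet{CYLJM} attain it by preconditioned gradient descent, and remove an $L$-independent term from the bound for a fixed operator. \citet{LYCM} treat the complex model with atmospheric phase errors. These papers all take holographic data as given. Theorem~\ref{thm:upper} improves on \eqref{eq:known} whenever $\eta_b\gg\nu$. When $\eta_b^+\asymp\nu$, Theorem~\ref{thm:lower} extends the lower bound in \eqref{eq:known} from one detector to all $b$-look receivers.

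\item \emph{Quantum limits of imaging.} After averaging over speckle, \eqref{eq:field} is thermal light. The weakness of heterodyne detection for dim thermal light is well known \citep{Zm,Tsang11}, and mode sorting was developed for superresolution by \citet{TNL}. Joint measurements of stored photons have been proposed for imaging by \citet{MSLB}, \citet{Sir} and \citet{GMCY}. \citet{Tsang26} proposes to approach the asymptotic multiparameter limit by coupling collective observables to bosonic ancillas. Our joint receiver uses the same principle, which goes back to \citet{AK}. What we add is a nonasymptotic exponential bound with no dependence on the number of parameters other than through one operator norm (Proposition~\ref{prop:pointer}). It gives the batch size at which the limit is reached.

\item \emph{Restricted measurements.} \citet{GM} bounded the Fisher information of separate measurements on finite-dimensional systems. For a single photon, their inequality corresponds to the terms $m/n+1/m$ in $\eta_b$. \citet{CLL} study the tradeoff between batch size and sample size in tomography. \citet{CMF} show that passive Gaussian states can be learned with fewer copies by general measurements than by measurements with nonnegative Wigner functions. Those results concern identical copies. Our looks are different states that share a structured parameter, and each may contain many photons. Our converse covers all measurements on them.
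\end{enumerate}

To our knowledge, neither the rate \eqref{eq:rate} nor the resulting criterion for the optimality of holography was known.

\section{Preliminaries}\label{sec:prelim}

Lemmas stated here without proof are proved in Appendix~\ref{app:aux}.

\subsection{Results on thermal states}

For a matrix $T$, let $\Gamma(T)=\bigoplus_tT^{\otimes t}$ act on Fock space. Then $\Gamma(S)\Gamma(T)=\Gamma(ST)$, $\Gamma(T)^*=\Gamma(T^*)$ and $\langle\alpha|\Gamma(T)|\alpha\rangle=\exp(\alpha^*(T-I)\alpha)$. For Hermitian $H$, define $\widehat H$ by $e^{s\widehat H}=\Gamma(e^{sH})$. The map $H\mapsto\widehat H$ is linear and preserves positivity. If $H$ is a projection, $\widehat H$ counts the photons in its range and has integer spectrum.

The thermal state with covariance $N$ is $\rho_N=\E|\alpha\rangle\langle\alpha|$, where $\alpha\sim\CN(0,N)$. The outcome of a measurement $\Pov$ on a batch has law $\Tr\rho_N\Pov(\cdot)$, where
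\[
N=\bigoplus_{l\in\text{batch}}N_l,\qquad N_l=\sigma_z^{-2}A_l\Theta A_l^* .
\]
If $N\succeq0$, $B$ is Hermitian and $\|N\|\|B\|\le1/2$, then a Gaussian integral and the inequality $-\log(1-s)\le s+s^2$ for $|s|\le1/2$ give
\begin{equation}\label{eq:det}
\log\E e^{\alpha^*B\alpha}=-\log\det(I-NB)\le\tr NB+\|N\|^2\hs{B}^2 .
\end{equation}

\begin{lemma}\label{lem:thermal}
\begin{enumerate}
\item[(a)] $\rho_N=\det(I+N)^{-1}\Gamma(Q)$, where $Q=N(I+N)^{-1}$.
\item[(b)] For $T\succeq0$ we have $\Tr\rho_N\Gamma(T)=\E e^{\alpha^*(T-I)\alpha}$.
\item[(c)] In the state $\rho_N$, the observable $\widehat H$ has mean $\tr NH$ and variance $\tr HNH(I+N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
These facts are standard. Both sides of (a) have expectation $\det(I+N)^{-1}\exp(-\beta^*(I+N)^{-1}\beta)$ in every $|\beta\rangle$, and these expectations determine an operator. Part (b) is the definition of $\rho_N$. For (c), differentiate $-\log\det(I-N(e^{sH}-I))$ twice at $s=0$.
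\end{proof}

\begin{lemma}\label{lem:KL}
Suppose that $\|A_l\|^2\le CM$ for all $l$. For every receiver and all $x,x'\in\Bc$,
\[
\KL(\PP_x\|\PP_{x'})\le C\nu\sum_{l=1}^L\hs{P_lDP_l}^2 .
\]
For holography, the factor $\nu$ can be replaced by $\nu^2$.
\end{lemma}

\subsection{Results regarding the minimax risk}

The first lemma is Fano's method with a random class. Let $\mathsf H=\min(k\log n,n/200)$. For $0<\delta\le\xmax^2-\xmin^2$, let $\pi_\delta$ be the law under which $\theta$ is uniform on $[\xmin^2,\xmin^2+\delta]^n$. Let $\Cc_\delta$ consist of $\lfloor e^{\mathsf H}\rfloor$ independent images drawn from $\pi_\delta$. Since $|\Cc_\delta|\le n^k$, we have $\Cc_\delta\in\Fc_k$.

\begin{lemma}\label{lem:fano}
Let $\Gc$ be an event determined by the operators, with $\PP(\Gc)\ge1/2$, and consider a family of receivers. Let $I(\Cc)$ bound, for all these receivers, the mutual information between a uniform element of $\Cc$ and the outcomes, given the operators, the seed and $\Gc$. Suppose that $\E I(\Cc_\delta)\le\delta^2nLJ'$ for all $\delta$. Then there is a class $\Cc\in\Fc_k$ on which every receiver of the family has risk at least $c\min\{1,\mathsf H/(nLJ')\}$.
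\end{lemma}

The second is the classical passage from tests to estimators \citep{LeCam}.

\begin{lemma}\label{lem:mle}
Let $\dist$ be a pseudometric on $\Bc$ with $\dist(x,x')^2\le CL\|x-x'\|^2$. Let $\Gc$ be an event determined by the operators, with $\PP(\Gc^c)\le2/(nL)$. Suppose that a receiver satisfies
\[
\E\bigl[1_{\Gc}\Aff(\PP_x,\PP_{x'})\bigr]\le e^{-\dist(x,x')^2}\qquad\text{for all }x,x'\in\Bc .
\]
Then each $\Cc\in\Fc_k$ has an estimator with $\sup_{x\in\Cc}\E\,\dist(\widehat x,x)^2\le Ck\log n$.
\end{lemma}

To bound affinities we use the Cauchy--Schwarz inequality. For every statistic $\phi$,
\begin{equation}\label{eq:chernoff}
\Aff(\PP,\PP')^2\le\E_{\PP}e^{-\phi}\ \E_{\PP'}e^{\phi}.
\end{equation}

\subsection{Matrix concentration}

Here the $A_l$ are independent Gaussian matrices and \eqref{eq:standing} holds. For a small absolute constant $c_0$, let $\Ec$ be the event that, for all $l$ and $i$,
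\[
\|A_l\|^2\le CM,\qquad\|a_{li}\|^2\le2m,\qquad\text{and, if }m\le c_0n,\quad A_lA_l^*\succeq\tfrac n2I .
\]
Standard bounds \citep[Chapters 3 and 4]{Ver} give $\PP(\Ec^c)\le CnLe^{-cm}\le1/(nL)$. On $\Ec$ we have
\begin{equation}\label{eq:lev}
(P_l)_{ii}=a_{li}^*(A_lA_l^*)^{+}a_{li}\le Cm/M .
\end{equation}
For $m\le c_0n$ this follows from the definition of $\Ec$. Otherwise it follows from $(P_l)_{ii}\le1$. For $v\in\R^n$, put
\[
O_l(v)=M^{-1}A_l\diag(v)A_l^* .
\]

\begin{lemma}\label{lem:laplace}
If $\|d\|_\infty\le\xmax^2$ and $0\le\varepsilon\le1$, then $\E\exp(-\varepsilon\hs{O_l(d)}^2)\le\exp(-c\varepsilon m^2\|d\|^2/M^2)$.
\end{lemma}

\begin{lemma}\label{lem:gram}
There is a constant $C_0$ such that, if $m\le n$ and $bm\ge C_0n$, then with probability at least $1-ne^{-n}$,
\[
\sum_{l=1}^b\hs{O_l(v)}^2\ge c\,\frac{bm^2}{n^2}\|v\|^2\qquad\text{for all }v\in\R^n .
\]
\end{lemma}

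The next lemma drives the converse. It limits how strongly $r$ photons, placed in modes chosen with full knowledge of the operators, can favor some pixels over others.

\begin{lemma}\label{lem:split}
There is an event $\Ec_{\rm split}$ of probability at least $1-2e^{-m}$ on which the following holds. Let $S\subset\{1,\dots,L\}$ have $r$ elements, and let $\gamma_l$, $l\in S$, be Hermitian $m\times m$ matrices of trace norm at most one. Then the vector $\xi\in\R^n$ with entries $\xi_i=\sum_{l\in S}(a_{li}^*\gamma_la_{li}-\tr\gamma_l)$ can be written as $\xi=v+v'$, with
\[
\|v\|\le C(\sqrt{rn}+r\sqrt m),\qquad\|v'\|_1\le Crm .
\]
\end{lemma}

\section{Proof of the lower bound in Theorem~\ref{thm:lower}}\label{sec:lower}

\subsection{Outline of the proof strategy}

We bound the trace of the Fisher information of an arbitrary measurement. A logarithmic Sobolev inequality then turns this into a bound on mutual information.

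\begin{proposition}\label{prop:fisher}
On $\Ec\cap\Ec_{\rm split}$, consider any measurement with finitely many outcomes on $b'\le b$ looks. Its Fisher information matrix $F$ for $\theta$ satisfies $\tr F\le Cb'nJ\eta_b^+$ at every $x\in\Bc$.
\end{proposition}

The score for pixel $i$ is, up to scaling and centering, a conditional mean number of photons in the modes attached to that pixel. Lemma~\ref{lem:split} splits the score vector into a part with small $\ell_2$ norm and a part with small $\ell_1$ norm. The second part can have a large $\ell_2$ norm only if many photons occupy the modes of one pixel. This is rare in a thermal state, and no measurement can make it more frequent on average.

\subsection{The score of an arbitrary measurement}

Since $\eta_b^+$ increases with $b$, we may take $b'=b$. Label the looks $1,\dots,b$. The field $\alpha_l$ lies in the range of $A_l$. We therefore compress the measurement to the Fock space over these ranges, and take all inverses there. Put $\rho=\rho_N$ and
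\[
K_l=A_l\Theta A_l^*,\qquad W_l=\bigl(K_l(I+N_l)\bigr)^{-1/2},\qquad S_i=\bigoplus_{l=1}^bW_la_{li}a_{li}^*W_l .
\]
Write $\partial_i=\partial/\partial\theta_i$. The $l$th block of $Q=I-(I+N)^{-1}$ has derivative $\sigma_z^{-2}(I+N_l)^{-1}a_{li}a_{li}^*(I+N_l)^{-1}$. Hence $\partial_iQ=Q^{1/2}S_iQ^{1/2}$, and $\partial_i\Gamma(Q)=\Gamma(Q^{1/2})\widehat S_i\Gamma(Q^{1/2})$. We may differentiate term by term in the photon number because $\|Q\|<1$. Lemma~\ref{lem:thermal}(a) and $\Tr\rho=1$ now give
\[
\partial_i\rho=\rho^{1/2}\bigl(\widehat S_i-\Tr\rho\widehat S_i\bigr)\rho^{1/2}.
\]

For an outcome $y$ of probability $p(y)=\Tr\rho\Pov_y>0$, define the state $\omega_y=\rho^{1/2}\Pov_y\rho^{1/2}/p(y)$. Then $\partial_i\log p(y)=\Tr\omega_y\widehat S_i-\Tr\rho\widehat S_i$. Writing $Y$ for the random outcome, we obtain
\begin{equation}\label{eq:score}
\tr F=\sum_{i=1}^n\Var\bigl(\Tr\omega_Y\widehat S_i\bigr).
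\end{equation}
Since $\E\omega_Y=\rho$, Jensen's inequality gives, for every convex $\varphi\ge0$ and Hermitian $H$,
\begin{equation}\label{eq:jensen}
\E\,\varphi\bigl(\Tr\omega_Y\widehat H\bigr)\le\Tr\rho\,\varphi(\widehat H).
\end{equation}
In particular, Lemma~\ref{lem:thermal}(c) and \eqref{eq:lev} give
\[
F_{ii}\le\sum_{l=1}^b\bigl(a_{li}^*(\sigma_z^2I+K_l)^{-1}a_{li}\bigr)\bigl(a_{li}^*K_l^{-1}a_{li}\bigr)
\le Cb\min\Bigl(\frac m{\sigma_z^2},\frac mM\Bigr)\frac mM=CbJ .
\]
This proves Proposition~\ref{prop:fisher} if $m>c_0n$ or $\sigma_z^2<n$, because then $\eta_b\ge c$.

\subsection{The bound for the Fisher information}\label{sec:fisher}

Now let $m\le c_0n$ and $\sigma_z^2\ge n$. Put $\mu=m\nu$. On $\Ec$,
\begin{equation}\label{eq:cond}
\|N_l\|\le C\nu,\qquad nW_l^2\preceq CI,\qquad\|a_{li}\|^2\le2m .
\end{equation}
By Lemma~\ref{lem:thermal}(b) and \eqref{eq:det}, there is $c_1>0$ such that every projection $\Pi$ of rank $q$ satisfies
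\begin{equation}\label{eq:count}
\Tr\rho\,e^{c_1\widehat\Pi}\le e^{Cq\nu}.
\end{equation}

\medskip\noindent\textbf{Revealing the photon numbers.}
For $t=(t_1,\dots,t_b)$, let $\mathsf P_t$ project onto the states with $t_l$ photons in look $l$. These projections commute with $\rho$ and with every $\widehat S_i$. So the measurement $\{\mathsf P_t\Pov_y\mathsf P_t\}$, with outcome $(t,y)$, leaves the law of $y$ unchanged. The old value of $\Tr\omega_Y\widehat S_i$ is the conditional mean of the new one. Thus the right side of \eqref{eq:score} can only increase, and \eqref{eq:jensen} still holds. We use this refined measurement from now on.

Let $T=\sum_lt_l$ and $r_j=\#\{l:t_l\ge j\}$, so that $\sum_{j\ge1}r_j=T$. Lemma~\ref{lem:thermal}(c) gives
\begin{equation}\label{eq:T}
\E T\le Cb\mu,\qquad\E T^2\le C(b\mu+b^2\mu^2).
\end{equation}
By \eqref{eq:count}, $\E e^{c_1t_l}\le e^{C\mu}$. If $\mu\le1$, Markov's inequality for $e^{c_1t_l}-1$ gives $\PP(t_l\ge j)\le C\mu e^{-c_1j}$ for $j\ge1$. If $\mu>1$, we use $\PP(t_l\ge j)\le\min(1,e^{C\mu-c_1j})$. In both cases Minkowski's inequality yields
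\begin{equation}\label{eq:layers}
\E\Bigl(\sum_{j\ge1}\sqrt{r_j}\Bigr)^2\le\Bigl(\sum_{j\ge1}\sqrt{\E r_j}\Bigr)^2\le Cb(\mu+\mu^2).
\end{equation}

\medskip\noindent\textbf{Splitting the score.}
Place $W_lHW_l$ in the $l$th block, with zeros elsewhere. The map $H\mapsto n\Tr\omega_Y\widehat{W_lHW_l}$ is linear and positive. It therefore equals $\tr\gamma_lH$ for a random matrix $\gamma_l\succeq0$. By \eqref{eq:cond}, $\tr\gamma_l\le C_1t_l$. Put
\[
u_i=n\Tr\omega_Y\widehat S_i=\sum_la_{li}^*\gamma_la_{li}\ge0,\qquad\tau=\sum_l\tr\gamma_l .
\]
Applying \eqref{eq:jensen} and Lemma~\ref{lem:thermal}(c) to $H=\bigoplus_lnW_l^2$ gives $\Var\tau\le Cb\mu$.

For each $j\ge1$, apply Lemma~\ref{lem:split} to the set $\{l:t_l\ge j\}$ and the matrices $\gamma_l/(C_1t_l)$. Look $l$ occurs in exactly $t_l$ of these sets, and $\gamma_l=0$ if $t_l=0$. Summing over $j$ gives
\[
u_i=\tau+v_i+v_i',\qquad\|v\|\le C\Bigl(\sqrt n\sum_j\sqrt{r_j}+\sqrt m\,T\Bigr),\qquad\|v'\|_1\le CmT .
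\]
By \eqref{eq:T}, \eqref{eq:layers} and $m\le n$,
\begin{equation}\label{eq:vv}
\E\|v\|^2\le C\bigl(nb\mu+nb\mu^2+mb^2\mu^2\bigr),\qquad\E\|v'\|_1\le Cmb\mu .
\end{equation}

\medskip\noindent\textbf{Truncation.}
Let $\lambda>0$. The numbers $\min(u_i,\lambda)$ and $\min(\E\tau,\lambda)$ lie in $[0,\lambda]$. Their squared difference is therefore at most
\[
\min\bigl(|u_i-\E\tau|,\lambda\bigr)^2\le3(\tau-\E\tau)^2+3v_i^2+3\lambda|v_i'| .
\]
Since $u_i=\min(u_i,\lambda)+(u_i-\lambda)_+$, we get from \eqref{eq:score}
\begin{equation}\label{eq:trunc}
n^2\tr F\le6n\Var\tau+6\E\|v\|^2+6\lambda\E\|v'\|_1+2\sum_i\E(u_i-\lambda)_+^2 .
\end{equation}

Let $\Pi_i$ be the projection onto the range of $S_i$. It has rank $b$, and $nS_i\preceq C_2m\Pi_i$ by \eqref{eq:cond}. Take $\lambda=C_2mj_*$. Then \eqref{eq:jensen} gives
\[
\E(u_i-\lambda)_+^2\le C_2^2m^2\Tr\rho\,(\widehat\Pi_i-j_*)_+^2 .
\]
If $b=1$, choose $j_*=1$. By Lemma~\ref{lem:thermal}(c),
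\[
\Tr\rho\,(\widehat\Pi_i-1)_+^2\le\Tr\rho\,\widehat\Pi_i(\widehat\Pi_i-1)=2(\tr N\Pi_i)^2\le C\nu^2 .
\]
If $b\ge2$, choose $j_*=C_3(b\nu+\log n)$ with $C_3$ large. For $s\ge0$ we have $(s-j_*)_+^2\le Ce^{-c_1j_*}(e^{c_1s}-1)$. So \eqref{eq:count} gives
\[
\Tr\rho\,(\widehat\Pi_i-j_*)_+^2\le Ce^{-c_1j_*}\,b\nu\,e^{Cb\nu}\le Cb\nu/n .
\]
Insert these bounds and \eqref{eq:vv} into \eqref{eq:trunc}, and divide by $bn^3J=bnm\mu$. In both cases,
\[
\frac{\tr F}{bnJ}\le C\Bigl(\frac1m+\nu+\frac{bm\nu}{n}+\frac{j_*m}{n}\Bigr).
\]
Together with $\tr F\le CbnJ$, this proves Proposition~\ref{prop:fisher}. \qed

\subsection{Concluding the proof}\label{sec:conclude}

We may assume that each measurement has finitely many outcomes. Indeed, as $x$ ranges over $\Bc$, the outcome laws of one measurement are mutually absolutely continuous and form a compact set in total variation, because the laws of the fields do. Fix one of them as a reference and let $\varepsilon>0$. By martingale convergence, there is a finite partition such that resampling the outcome from the reference law within its cell changes every law by at most $\varepsilon$. Do this in each batch, using the seed to resample. The resulting receiver simulates the original data within $L\varepsilon$, uniformly on $\Bc$. The loss is bounded, so we can let $\varepsilon\to0$.

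Fix the seed and operators in $\Gc=\Ec\cap\Ec_{\rm split}$. Let $p_\theta(y)$ be the probability of a complete sequence of outcomes. Its score is the sum of the conditional scores of the batches, which are martingale differences. Proposition~\ref{prop:fisher} therefore gives
\[
\sum_y\frac{\|\nabla_\theta p_\theta(y)\|^2}{p_\theta(y)}\le CnLJ\eta_b^+ .
\]
The prior $\pi_\delta$ is the image of a standard Gaussian vector under a $\delta$-Lipschitz map. The Gaussian logarithmic Sobolev inequality thus gives $\Ent_{\pi_\delta}f\le\frac{\delta^2}2\E_{\pi_\delta}[\|\nabla f\|^2/f]$ for smooth $f>0$. As in \citet{ALPC}, we apply it to the likelihood:
\[
I(\theta;Y)=\sum_y\Ent_{\pi_\delta}\bigl(\theta\mapsto p_\theta(y)\bigr)\le C\delta^2nLJ\eta_b^+ .
\]

Now draw $\Cc_\delta$, and let $\theta$ correspond to its element with a uniform index $V$. Then $\theta\sim\pi_\delta$. The receiver does not depend on $\Cc_\delta$, so
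\[
I(V;Y\mid\Cc_\delta)\le I(V,\Cc_\delta;Y)=I(\theta;Y).
\]
Average over the seed and the operators. Lemma~\ref{lem:fano} now applies to this single receiver with $J'=CJ\eta_b^+$. If $k\log n\le n$, then $\mathsf H\asymp k\log n$, which proves the first claim. For the second, use the lemma with $k=n$. Then $\mathsf H=n/200$, and the class it provides is a subset of $\Bc$. \qed

\section{Proof of the lower bound in Theorem~\ref{thm:ultimate}}\label{sec:ultimate}

Let $x'$ be the constant image with $\theta_i'=\xmin^2+\delta/2$. The mutual information between a uniform element of $\Cc$ and the outcomes is at most the average of $\KL(\PP_x\|\PP_{x'})$ over $x\in\Cc$. By Lemma~\ref{lem:KL}, the quantity
\[
I(\Cc)=\frac{C\nu}{|\Cc|}\sum_{x\in\Cc}\sum_{l=1}^L\E\bigl[\hs{P_l(\Theta-\Theta')P_l}^2\bigm|\Ec\bigr]
\]
is thus a valid bound for all receivers at once. Under $\pi_\delta$, the coordinates of $\theta-\theta'$ are independent and centered, with variance $\delta^2/12$. Hence \eqref{eq:lev} gives
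\[
\E I(\Cc_\delta)\le C\nu\delta^2\sum_{l,i}\E\bigl[(P_l)_{ii}^2\bigm|\Ec\bigr]\le C\delta^2nLJ .
\]
Lemma~\ref{lem:fano} proves the lower bound. Under the additional condition of the theorem we have $\eta_L=1$, so Theorem~\ref{thm:upper} with $b=L$ gives the matching upper bound. \qed

\medskip
For holography the same argument gains a further factor $\nu$ from Lemma~\ref{lem:KL}. This is the complex form of the lower bound in \eqref{eq:known}.

\section{Proof of the upper bound in Theorem~\ref{thm:upper}}\label{sec:upper}

\subsection{General strategy}

If $\sigma_z^2<M$, we first attenuate the light with a beam splitter, which maps $|\alpha\rangle$ to $|\sigma_z\alpha/\sqrt M\rangle$. This is allowed as part of a measurement and does not change $\nu$. So we may assume that $N_l=\nu O_l(\theta)$. On $\Ec$ we then have
\[
\|N_l\|\le C\nu,\qquad N_l-N_l'=\nu O_l(d),\qquad\|O_l(d)\|\le C .
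\]
For $0<\eta\le2$, say that a receiver has \emph{efficiency} $\eta$ if, for some event $\Gc$ with $\PP(\Gc^c)\le2/(nL)$,
\begin{equation}\label{eq:eff}
\E\bigl[1_{\Gc}\Aff(\PP_x,\PP_{x'})\bigr]\le\exp\bigl(-cLJ\eta\|d\|^2\bigr)\qquad\text{for all }x,x'\in\Bc .
\end{equation}
By Lemma~\ref{lem:mle}, such a receiver has risk at most $Ck\log n/(nLJ\eta)$ on every $\Cc\in\Fc_k$. All our receivers are nonadaptive, so affinities multiply over batches.

\subsection{Holography}\label{sec:holo}

The outcome of look $l$ is $y\sim\CN(0,I+N_l)$. Use \eqref{eq:chernoff} with $\phi=s\,y^*O_l(d)y$. On $\Ec$, for small $s>0$, inequality \eqref{eq:det} bounds twice the logarithm of the affinity of this look by
\[
(-s\nu+Cs^2)\hs{O_l(d)}^2 .
\]
With $s=c\nu$, the affinity is at most $\exp(-c\nu^2\hs{O_l(d)}^2)$. By independence of the looks and Lemma~\ref{lem:laplace}, holography has efficiency $\nu$.

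\subsection{Mode sorting and photon counting}\label{sec:sort}

Let $r=\min(n,\lfloor m/4\rfloor)$. Independently for each look, draw a uniform ordered sample $S=(i_1,\dots,i_r)$ of distinct pixels. We drop the index $l$. Apply Gram--Schmidt to $a_{i_1},\dots,a_{i_r}$. Complete the result to a unitary matrix $U=(u_1,\dots,u_m)$ that depends only on these $r$ columns. The receiver records the photon counts $Y_1,\dots,Y_m$ in this basis.

For a real diagonal matrix $\Phi$, the Poisson generating function gives
\[
\E\exp\Bigl(\sum_j\Phi_{jj}Y_j\Bigr)=\E\exp\bigl(\alpha^*U(e^\Phi-I)U^*\alpha\bigr).
\]
On $\Ec$, if $\|\Phi\|\le c$, then by \eqref{eq:det} its logarithm is at most $\sum_j\Phi_{jj}u_j^*Nu_j+C\nu\hs{\Phi}^2$. Put $\Delta_j=u_j^*O(d)u_j$, and use \eqref{eq:chernoff} with $\phi=s\sum_j\Delta_jY_j$ for a small constant $s$. On $\Ec$, the affinity of the look is then at most
\begin{equation}\label{eq:sortaff}
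\exp\Bigl(-\varepsilon\sum_{j=1}^m\Delta_j^2\Bigr),\qquad\varepsilon=c\nu .
\end{equation}
We may decrease the constant in $\varepsilon$ as needed. It remains to average \eqref{eq:sortaff} over $A$ and $S$, without the restriction to $\Ec$.

Condition on $S$. By unitary invariance (the Bartlett decomposition), $B=U^*A$ has independent entries. For $j\le r$, the variable $|B_{j,i_j}|^2$ is a sum of $m-j+1$ independent standard exponentials, and the entries below it in column $i_j$ vanish. All other entries are $\CN(0,1)$. Hence the variables $M\Delta_j=\sum_id_i|B_{ji}|^2$ are independent. Each is a linear combination of at most $m+n$ independent standard exponentials, with bounded coefficients. It follows that $\E\Delta_j^2\le C$ and $\E\Delta_j^4\le C(\E\Delta_j^2)^2$. Therefore
\begin{equation}\label{eq:sortlap}
\E e^{-\varepsilon\Delta_j^2}\le1-\varepsilon\E\Delta_j^2+\tfrac12\varepsilon^2\E\Delta_j^4\le\exp\bigl(-\tfrac12\varepsilon\E\Delta_j^2\bigr).
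\end{equation}

Let $e_j=M\E\Delta_j$ and $e_*=\sum_{i\notin S}d_i$. Then $e_j=e_*$ for $j>r$, and
\[
e_j-e_*=(m-j+1)d_{i_j}+\sum_{j<j'\le r}d_{i_{j'}}\qquad\text{for }j\le r .
\]
The diagonal coefficients are at least $m-r$, and the strictly triangular matrix of ones has norm at most $r$. Since $r\le m/4$,
\[
\frac{m^2}{4}\|d_S\|^2\le\sum_{j\le r}(e_j-e_*)^2\le2\sum_{j\le r}e_j^2+2re_*^2\le2\sum_{j\le m}e_j^2 .
\]
Also $\Var(M\Delta_j)\ge\|d_{S^c}\|^2$ for every $j$. For $m\ge16$ we obtain
\begin{equation}\label{eq:sortmean}
M^2\sum_j\E\Delta_j^2\ge\frac{m^2}{16}\|d_S\|^2+m\|d\|^2 .
\end{equation}

Finally we average over $S$. A convex function of a sample sum has smaller mean without replacement than with replacement \citep[Theorem 4]{Hoeff}. So, if $\varepsilon'\|d\|_\infty^2\le1$,
\[
\E e^{-\varepsilon'\|d_S\|^2}\le\Bigl(\frac1n\sum_ie^{-\varepsilon'd_i^2}\Bigr)^r\le\exp\Bigl(-\frac{\varepsilon'r}{2n}\|d\|^2\Bigr).
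\]
Take $\varepsilon'=\varepsilon m^2/(32M^2)$ and combine this with \eqref{eq:sortlap} and \eqref{eq:sortmean}. The mean of \eqref{eq:sortaff} is at most $\exp(-cJ(r/n+1/m)\|d\|^2)$. This receiver therefore has efficiency $\min(1,m/n)+1/m$.

\subsection{Joint detection}\label{sec:joint}

The photon numbers attached to different pixels do not commute, so they cannot all be measured exactly. We measure all of them approximately, by coupling them to a Gaussian pointer. The next result quantifies the cost. It does not involve randomness of the operators.

\begin{proposition}\label{prop:pointer}
Let $\Wc$ be a real space of Hermitian matrices with Hilbert--Schmidt orthonormal basis $H_1,\dots,H_q$, and let $\chi=\|\sum_aH_a^2\|$. Let $0<\nu\le1$ and $K\ge1$. There is a measurement whose outcome laws $\PP_N$ in the states $\rho_N$ satisfy
\[
\Aff(\PP_N,\PP_{N'})\le\exp\Bigl(-c_K\,\frac{\hs{N-N'}^2}{\nu+\chi}\Bigr)
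\]
whenever $0\preceq N,N'\preceq K\nu I$ and $N-N'\in\Wc$. Here $c_K>0$ depends only on $K$.
\end{proposition}

The corresponding bound for holography has a constant in place of $\nu+\chi$.

\begin{proof}
In this proof constants depend only on $K$. Put $H(p)=\sum_ap_aH_a$ and
\[
\beta^2=\min\Bigl(\frac1\nu,\frac1{4\chi}\Bigr),\qquad\psi(p)=(2\pi\beta^2)^{-q/4}\exp\Bigl(-\frac{p\cdot p}{4\beta^2}\Bigr).
\]
For $z\in\R^q$, define
\[
\mathsf K(z)=(2\pi)^{-q/2}\int_{\R^q}e^{\ii p\cdot z}\,\psi(p)\,\Gamma\bigl(e^{-\ii H(p)}\bigr)\,dp,\qquad\Pov(dz)=\mathsf K(z)^*\mathsf K(z)\,dz .
\]
These operators preserve each finite-dimensional space of $t$ photons, so we may compute on one such space at a time.

\medskip\noindent\textbf{The moment generating function.}
Let $\lambda\in\R^q$ and $\Lambda=H(\lambda)$, so that $\hs{\Lambda}=\|\lambda\|$. For real $p$ and $0\le s\le1$, put
\[
g_p(s)=\exp\bigl(s(-\ii H(p)+\Lambda/2)\bigr),\qquad g_p=g_p(1).
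\]
Then $\frac{d}{ds}g_p(s)^*g_p(s)=g_p(s)^*\Lambda g_p(s)$, and hence $\|g_p(s)\|\le e^{\|\Lambda\|/2}$. So the integrand defining $\mathsf K(z)$ is entire in $p$ and has Gaussian decay on horizontal strips. Shifting the contour gives
\[
e^{\lambda\cdot z/2}\,\mathsf K(z)=(2\pi)^{-q/2}\int_{\R^q}e^{\ii p\cdot z}\,\psi(p+\ii\lambda/2)\,\Gamma(g_p)\,dp .
\]
We have $|\psi(p+\ii\lambda/2)|^2=\psi(p)^2e^{\|\lambda\|^2/(8\beta^2)}$. Plancherel's theorem therefore gives
\begin{equation}\label{eq:planch}
\int e^{\lambda\cdot z}\,\Pov(dz)=e^{\|\lambda\|^2/(8\beta^2)}\,\E_p\Gamma(g_p^*g_p),\qquad p\sim\mathcal N(0,\beta^2I_q).
\end{equation}
At $\lambda=0$ the right side is the identity, so $\Pov$ is a measurement. Denote its outcome by $Z$.

\medskip\noindent\textbf{A subgaussian bound.}
Suppose that $\|\Lambda\|\le1/(2eK)$. From
\[
g_p^*g_p-I=\int_0^1g_p(s)^*\Lambda g_p(s)\,ds
\]
we get $\|g_p^*g_p-I\|\le e\|\Lambda\|$ and $\hs{g_p^*g_p-I}\le e\|\lambda\|$. Duhamel's formula gives $\hs{g_p(s)-e^{-\ii sH(p)}}\le\|\lambda\|$. Replacing $g_p(s)$ by $e^{-\ii sH(p)}$ thus changes the last integral by at most $3\|\lambda\|^2$ in trace norm. By Lemma~\ref{lem:thermal}(b) and \eqref{eq:det},
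\[
\log\Tr\rho_N\Gamma(g_p^*g_p)\le f_{N,\Lambda}(p)+C\nu\|\lambda\|^2,\qquad
f_{N,\Lambda}(p)=\int_0^1\tr\bigl(Ne^{\ii sH(p)}\Lambda e^{-\ii sH(p)}\bigr)\,ds .
\]
Since $\hs{e^{\ii sH(p)}-e^{\ii sH(p')}}\le\|p-p'\|$, the function $f_{N,\Lambda}$ is Lipschitz with constant $2K\nu\|\lambda\|$. Gaussian concentration gives $\log\E_pe^{f_{N,\Lambda}}\le\E_pf_{N,\Lambda}+2K^2\beta^2\nu^2\|\lambda\|^2$. Using \eqref{eq:planch} and $\nu\le\beta^{-2}$, we conclude that
\begin{equation}\label{eq:subg}
\log\E_Ne^{\lambda\cdot Z}\le\E_pf_{N,\Lambda}(p)+C\|\lambda\|^2/\beta^2 .
\end{equation}

\medskip\noindent\textbf{Separation of the means.}
Let $B=N-N'$ and $H=H(p)$. Expand in an eigenbasis of $H$ and use $\cos u\ge1-u^2/2$. For $0\le s\le1$ this gives
\[
\tr\bigl(Be^{\ii sH}Be^{-\ii sH}\bigr)\ge\hs{B}^2-\tfrac12\hs{HB-BH}^2\ge\hs{B}^2-2\hs{HB}^2 .
\]
Moreover $\E_p\hs{HB}^2=\beta^2\tr\bigl(B^2\sum_aH_a^2\bigr)\le\hs{B}^2/4$. Hence $\E_pf_{B,B}\ge\hs{B}^2/2$.

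As $B\in\Wc$, we can choose $\lambda$ with $\Lambda=\varepsilon\beta^2B$. Then $\|\Lambda\|\le\varepsilon K$, so \eqref{eq:subg} applies to $\pm\lambda$ when $\varepsilon$ is small. The map $(N,\Lambda)\mapsto f_{N,\Lambda}$ is bilinear. Thus \eqref{eq:chernoff} with $\phi=\lambda\cdot Z$ gives
\[
2\log\Aff(\PP_N,\PP_{N'})\le\bigl(-\tfrac12\varepsilon+C\varepsilon^2\bigr)\beta^2\hs{B}^2 .
\]
Take $\varepsilon$ to be a small constant, and note that $\beta^2\ge1/(4(\nu+\chi))$.
\end{proof}

Suppose now that $m\le n$ and $bm\ge C_0n$. Use $\lfloor L/b\rfloor\ge L/(2b)$ full batches and discard the other looks. Let $\Gc$ be the event that $\Ec$ holds and that the conclusion of Lemma~\ref{lem:gram} holds in every batch. Then $\PP(\Gc^c)\le2/(nL)$. Outside $\Gc$ the receiver may do anything.

For one batch, let $O_i=\bigoplus_la_{li}a_{li}^*/n$. Let $\Wc$ be the real span of $O_1,\dots,O_n$, and let $G=(\tr O_iO_{i'})$ be their Gram matrix. On $\Gc$ we have $G\succeq gI$ with $g=cbm^2/n^2$. The matrices $H_a=\sum_i(G^{-1/2})_{ai}O_i$ form an orthonormal basis of $\Wc$, and
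\begin{equation}\label{eq:chi}
\sum_aH_a^2=\sum_{i,i'}(G^{-1})_{ii'}O_iO_{i'}\preceq\frac1g\sum_iO_i^2\preceq\frac{2m}{gn^2}\bigoplus_lA_lA_l^*\preceq\frac{Cn}{bm}\,I .
\end{equation}
The first inequality holds because $g^{-1}I-G^{-1}$ is real and positive semidefinite, so that the difference is a sum of squares of Hermitian matrices. Also $\hs{N-N'}^2=\nu^2d^\top Gd\ge\nu^2g\|d\|^2$. Proposition~\ref{prop:pointer} bounds the affinity of the batch by
\[
\exp\Bigl(-\frac{c\nu^2g\|d\|^2}{\nu+n/(bm)}\Bigr)\le\exp\Bigl(-cbJ\min\Bigl(1,\frac{bm\nu}n\Bigr)\|d\|^2\Bigr).
\]
So joint detection has efficiency $\min(1,bm\nu/n)$.

\subsection{Proof of Theorem~\ref{thm:upper}}

Up to a constant, $\eta_b$ is the largest of
\[
\nu,\qquad\min(1,m/n)+1/m,\qquad\min(1,bm\nu/n).
\]
The first two are attained in Sections~\ref{sec:holo} and~\ref{sec:sort}. The third is attained in Section~\ref{sec:joint} if $m\le n$ and $bm\ge C_0n$. If $m>n$, it is at most the second. If $bm<C_0n$, it is at most $C_0$ times the first. Hence one of the three receivers satisfies \eqref{eq:eff} with $\eta=\eta_b$, and the choice does not depend on $k$ or $\Cc$. Lemma~\ref{lem:mle} and the trivial bound $\xmax^2$ on the risk complete the proof. \qed

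\begin{thebibliography}{99}\small

\bibitem[Aras et~al.(2019)]{ALPC}
Aras, E., Lee, K.-Y., Pananjady, A., and Courtade, T.~A. (2019). A family of Bayesian Cram\'er--Rao bounds, and inequalities for log-concave priors. In \emph{IEEE International Symposium on Information Theory}.

\bibitem[Arthurs and Kelly(1965)]{AK}
Arthurs, E. and Kelly, J.~L. (1965). On the simultaneous measurement of a pair of conjugate observables. \emph{Bell System Technical Journal}, 44:725--729.

\bibitem[Chen et~al.(2026a)]{CYLJM}
Chen, J., Yang, H., Liu, S., Jalali, S., and Maleki, A. (2026a). Minimax optimal coherent imaging via preconditioned gradient descent. arXiv:2612.14341.

\bibitem[Chen et~al.(2024)]{CLL}
Chen, S., Li, J., and Liu, A. (2024). An optimal tradeoff between entanglement and copy complexity for state tomography. In \emph{ACM Symposium on Theory of Computing}.

\bibitem[Chen et~al.(2026b)]{CMF}
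Chen, S., Mele, F.~A., Fanizza, M., Li, A., Mann, Z., Huang, H.-Y., Chen, Y., and Preskill, J. (2026b). What resources are needed for optimal learning of bosonic Gaussian states? arXiv:2603.18136.

\bibitem[Chen et~al.(2025)]{CJMMJ}
Chen, X., Jana, S., Metzler, C.~A., Maleki, A., and Jalali, S. (2025). Multilook coherent imaging: Theoretical guarantees and algorithms. arXiv:2505.23594.

\bibitem[Gill and Massar(2000)]{GM}
Gill, R.~D. and Massar, S. (2000). State estimation for large ensembles. \emph{Physical Review A}, 61:042312.

\bibitem[Guo et~al.(2026)]{GMCY}
Guo, X., Miao, H., Cai, Z., and Yang, H. (2026). Imaging stars at the quantum compatibility limit. arXiv:2608.29689.

\bibitem[Hoeffding(1963)]{Hoeff}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30.

\bibitem[Holevo(1982)]{Holevo}
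Holevo, A.~S. (1982). \emph{Probabilistic and Statistical Aspects of Quantum Theory}. North-Holland.

\bibitem[Le~Cam(1973)]{LeCam}
Le~Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Annals of Statistics}, 1:38--53.

\bibitem[Lindblad(1975)]{Lind}
Lindblad, G. (1975). Completely positive maps and entropy inequalities. \emph{Communications in Mathematical Physics}, 40:147--151.

\bibitem[Liu et~al.(2026)]{LYCM}
Liu, S., Yang, H., Chen, J., and Maleki, A. (2026). Fundamental limits of coherent imaging in the presence of atmospheric turbulence. arXiv:2611.06784.

\bibitem[Mokeev et~al.(2025)]{MSLB}
Mokeev, A., Saif, B., Lukin, M.~D., and Borregaard, J. (2025). Enhancing optical imaging via quantum computation. arXiv:2509.09465.

\bibitem[Oliveira(2016)]{Oliv}
Oliveira, R.~I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probability Theory and Related Fields}, 166:1175--1194.

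\bibitem[Rudelson and Vershynin(2008)]{RV}
Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. \emph{Communications on Pure and Applied Mathematics}, 61:1025--1045.

\bibitem[Sirotin et~al.(2026)]{Sir}
Sirotin, M., Mokeev, A., Kannan, I., Christou, J.~C., Rajagopal, J., Saif, B., Lukin, M.~D., and Borregaard, J. (2026). Quantum advantage in sensing and imaging through coherent nuisance suppression. arXiv:2611.05868.

\bibitem[Talagrand(1991)]{Tal}
Talagrand, M. (1991). A new isoperimetric inequality and the concentration of measure phenomenon. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1469. Springer.

\bibitem[Tsang(2011)]{Tsang11}
Tsang, M. (2011). Quantum nonlocality in weak-thermal-light interferometry. \emph{Physical Review Letters}, 107:270402.

\bibitem[Tsang(2026)]{Tsang26}
Tsang, M. (2026). Approaching the ultimate limit of quantum multiparameter estimation by many-body physics. arXiv:2603.17955.

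\bibitem[Tsang et~al.(2016)]{TNL}
Tsang, M., Nair, R., and Lu, X.-M. (2016). Quantum theory of superresolution for two incoherent optical point sources. \emph{Physical Review X}, 6:031033.

\bibitem[Vershynin(2018)]{Ver}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Xing et~al.(2025)]{XJM}
Xing, H., Jana, S., and Maleki, A. (2025). Minimax analysis of estimation problems in coherent imaging. arXiv:2508.18503.

\bibitem[Yuen and Shapiro(1980)]{YS}
Yuen, H.~P. and Shapiro, J.~H. (1980). Optical communication with two-photon coherent states, Part III: Quantum measurements realizable with photoemissive detectors. \emph{IEEE Transactions on Information Theory}, 26:78--92.

\bibitem[Zhou et~al.(2022)]{ZJM}
Zhou, W., Jalali, S., and Maleki, A. (2022). Compressed sensing in the presence of speckle noise. \emph{IEEE Transactions on Information Theory}, 68:6964--6980.

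\bibitem[Zmuidzinas(2003)]{Zm}
Zmuidzinas, J. (2003). Cram\'er--Rao sensitivity limits for astronomical instruments: Implications for interferometer design. \emph{Journal of the Optical Society of America A}, 20:218--233.

\end{thebibliography}

\appendix

\section{Proofs of auxiliary lemmas from Section~\ref{sec:prelim}}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:KL}}

Consider centered complex Gaussian laws with covariances $\Sigma,\Sigma'\succeq\lambda I$. Their symmetrized divergence is
\begin{equation}\label{eq:gaussKL}
\tr\bigl(\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\bigr)\le\lambda^{-2}\hs{\Sigma-\Sigma'}^2 .
\end{equation}
The field $\alpha_l$ is a function of $P_l\diag(x)w_l$, whose covariance $P_l\Theta P_l$ is at least $\xmin^2$ on the range of $P_l$. Data processing and \eqref{eq:gaussKL} prove both claims when $\nu=1$.

Let $\nu=M/\sigma_z^2<1$. For holography, apply \eqref{eq:gaussKL} to $I+N_l$ and $I+N_l'$. Since $A_l=A_lP_l$, we have $\hs{N_l-N_l'}\le C\nu\hs{P_lDP_l}$, which gives the claim.

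For a general receiver we use the quantum relative entropy $\mathsf D(\rho\|\rho')=\Tr\rho(\log\rho-\log\rho')$. It is additive over tensor products, and it bounds the divergence between the outcome laws of any measurement \citep{Lind}. So it suffices to treat one look, on the range of $A=A_l$. Let $(s_j,e_j)$ and $(s'_{j'},e'_{j'})$ be the eigenpairs of $N$ and $N'$. By Lemma~\ref{lem:thermal}(a) and (c),
\[
\mathsf D(\rho_N\|\rho_{N'})=\sum_{j,j'}|e_j^*e'_{j'}|^2\Bigl[s_j\log\frac{s_j}{s'_{j'}}+(1+s_j)\log\frac{1+s'_{j'}}{1+s_j}\Bigr].
\]
As $\log u\le u-1$, the bracket is at most $(s_j-s'_{j'})^2/s'_{j'}$. Using $N'\succeq\xmin^2\sigma_z^{-2}AA^*$, we obtain
\[
\mathsf D(\rho_N\|\rho_{N'})\le\tr\bigl((N-N')^2N'^{-1}\bigr)\le\frac{\hs{ADP_l}^2}{\xmin^2\sigma_z^2}\le C\nu\hs{P_lDP_l}^2 .
\]
This completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:fano}}

Choose $\delta^2=\min\{(\xmax^2-\xmin^2)^2,\mathsf H/(8nLJ')\}$. By Markov's inequality, $I(\Cc_\delta)\le\mathsf H/4$ with probability at least $1/2$. Two independent draws from $\pi_\delta$ satisfy $\E\|\theta-\theta'\|^2=n\delta^2/6$. By Hoeffding's inequality, $\|\theta-\theta'\|^2\ge n\delta^2/12$ except with probability $e^{-n/72}$. There are at most $e^{n/100}$ pairs. So some realization $\Cc$ has $I(\Cc)\le\mathsf H/4$ and $\|x-x'\|^2\ge cn\delta^2$ for all its distinct elements.

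Given $\Gc$, Fano's inequality shows that any test among the elements of $\Cc$ errs with average probability at least $1-(\mathsf H/4+\log2)/\log|\Cc|\ge1/2$. Rounding an estimator to the nearest element of $\Cc$ shows that its risk is at least $c\delta^2\PP(\Gc)$. \qed

\subsection{Proof of Lemma~\ref{lem:mle}}

Let $\mathcal N\subset\Bc$ be an $\varepsilon$-net of $\Cc$ with $\varepsilon=(nL)^{-2}$ and $\log|\mathcal N|\le Ck\log n$. Let $\widehat x$ maximize the likelihood over $\mathcal N$. For $x,x'\in\mathcal N$ we have $\PP_x(\widehat x=x')\le\Aff(\PP_x,\PP_{x'})$. If the true image is $x\in\mathcal N$, a union bound therefore gives
\[
\PP\bigl(\Gc\cap\{\dist(\widehat x,x)^2>\log|\mathcal N|+s\}\bigr)\le e^{-s}.
\]
Since $\dist^2\le CnL$ everywhere, it follows that $\E\,\dist(\widehat x,x)^2\le\log|\mathcal N|+C$.

For general $x\in\Cc$, take $x'\in\mathcal N$ with $\|x-x'\|\le\varepsilon$. By \eqref{eq:gaussKL} and Pinsker's inequality, the laws of $(\diag(x)w_l)_{l\le L}$ and $(\diag(x')w_l)_{l\le L}$ are within $C\sqrt L\,\varepsilon$ in total variation. So are the laws of the outcomes. Hence the mean of $\dist(\widehat x,x')^2$ changes by at most $CnL^{3/2}\varepsilon\le C$ when the true image $x'$ is replaced by $x$. Finally, $\dist(x,x')^2\le C$. \qed

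\subsection{Proof of Lemma~\ref{lem:laplace}}

Let $q=\lfloor m/2\rfloor$, and let $A',A''$ be disjoint blocks of $q$ rows of $A_l$. Then $M^2\hs{O_l(d)}^2\ge\hs{A'DA''^*}^2$. For a fixed matrix $B$, the variable $\hs{A'B}^2$ is a sum of $q$ i.i.d.\ nonnegative variables with mean $\hs{B}^2$ and second moment at most $2\hs{B}^4$. It is therefore at least $\frac q2\hs{B}^2$ except with probability $e^{-q/16}$.

Apply this to $A''$, and then conditionally to $A'$. We get $\hs{O_l(d)}^2\ge a:=cm^2\|d\|^2/M^2$ except with probability $2e^{-q/16}$. Since $a\le c\xmax^4m$, this probability is at most $\frac12e^{-a}$ if $c$ is small. Hence
\[
\E e^{-\varepsilon\hs{O_l(d)}^2}\le e^{-\varepsilon a}+\tfrac12e^{-a}(1-e^{-\varepsilon a})\le e^{-\varepsilon a}\bigl(1+\tfrac12\varepsilon a\bigr)\le e^{-\varepsilon a/2},
\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:gram}}

We use the following consequence of \citet[Theorem 1.1]{Oliv}. Let $\xi_1,\dots,\xi_r\in\R^n$ be i.i.d., with $\E\xi\xi^\top=I$ and $\E\langle\xi,v\rangle^4\le h^2\|v\|^4$ for all $v$. If $r\ge Ch^2n$, then $\sum_j\xi_j\xi_j^\top\succeq\frac r2I$ with probability at least $1-e^{-n}$.

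Let $q=\lfloor m/2\rfloor$. For $j\le q<j'\le2q$, let $\xi_{ljj'}\in\R^n$ have entries $\sqrt2\operatorname{Re}\bigl((A_l)_{ji}\overline{(A_l)_{j'i}}\bigr)$. These entries are independent and centered, with variance one and bounded fourth moment. So $h$ can be taken to be an absolute constant. Also
\[
n^2\sum_{l=1}^b\hs{O_l(v)}^2\ge\frac12\sum_{l,j,j'}\langle\xi_{ljj'},v\rangle^2 .
\]
Split the $q^2$ pairs $(j,j')$ into $q$ perfect matchings. Each matching gives $bq$ i.i.d.\ vectors, to which the quoted result applies if $C_0$ is large. By a union bound over the matchings, the right side is at least $bq^2\|v\|^2/4$ for all $v$, with the stated probability. \qed

\subsection{Proof of Lemma~\ref{lem:split}}

Let $\mathcal K_r$ be the set of vectors that admit the stated decomposition. It is convex. It also contains every vector that is dominated, entrywise in absolute value, by one of its members.

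Let $\mathcal N$ be a $1/4$-net of the unit sphere of $\CC^m$ with $|\mathcal N|\le9^{2m}$. Every Hermitian $H$ satisfies $\|H\|\le2\max_{u\in\mathcal N}|u^*Hu|$. By duality, the Hermitian matrices of trace norm at most one lie in $2\operatorname{conv}\{\pm uu^*:u\in\mathcal N\}$. Since $\xi$ is linear in $(\gamma_l)$, it suffices to treat $\gamma_l=\pm u_lu_l^*$ with $u_l\in\mathcal N$, at the cost of doubling $C$. For given $r$, the number of choices of $S$, signs and vectors is at most $(2L\cdot9^{2m})^r\le e^{6mr}$, by \eqref{eq:standing}.

Fix one choice. The $\xi_i$ are i.i.d., and each is a signed sum of $r$ independent centered standard exponentials. Bernstein's inequality gives
\[
\PP\bigl(|\xi_i|>C(\sqrt r+\sqrt{rs}+s)\bigr)\le e^{-s},\qquad s\ge0 .
\]
The squared modulus of a $\CN(0,1)$ variable is a standard exponential. We can therefore couple $\xi$ with $\zeta\sim\CN(0,I_n)$ so that
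\[
|\xi_i|\le C\bigl(\sqrt r+\sqrt r\,|\zeta_i|+|\zeta_i|^2\bigr)\qquad\text{for all }i .
\]

The next step is a form of the two-level concentration of exponential variables \citep{Tal}. As $\E\|\zeta\|_4^4=2n$, the set $\{\|\zeta\|_4^4\le4n\}$ has probability at least $1/2$. By Gaussian isoperimetry, except with probability $e^{-7mr}$ we have
\[
\zeta=\zeta'+\zeta'',\qquad\|\zeta'\|_4^4\le4n,\qquad\|\zeta''\|^2\le7mr .
\]
In that case $\|\zeta\|\le\sqrt{2n}+\sqrt{7mr}$, and
\[
|\xi_i|\le C\bigl(\sqrt r+\sqrt r\,|\zeta_i|+2|\zeta_i'|^2\bigr)+2C|\zeta_i''|^2 .
\]
As vectors indexed by $i$, the first term has $\ell_2$ norm at most $C(\sqrt{rn}+r\sqrt m)$, and the second has $\ell_1$ norm at most $Crm$. So $\xi\in\mathcal K_r$. The total probability of failure is at most $\sum_{r\ge1}e^{6mr-7mr}\le2e^{-m}$. \qed

\section{Proofs for the fixed forward operator model}\label{app:fixed}

\subsection{Proof of Theorem~\ref{thm:aperture}}

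Here $P_l=A^*A/n$, so $\hs{P_lDP_l}=\dist_A(x,x')$. The two divergence bounds follow from Lemma~\ref{lem:KL}.

For a batch of $b$ looks, let $\Wc=\{I_b\otimes H:H\text{ Hermitian }m\times m\}$. The squares of the elements of the standard orthonormal basis of the Hermitian $m\times m$ matrices sum to $mI$. Hence $\chi=m/b\le\nu$. Also $\|N\|\le\xmax^2\nu$ and $\hs{N-N'}^2=b\nu^2\dist_A(x,x')^2$. Proposition~\ref{prop:pointer} bounds the affinity of the batch by $\exp(-cb\nu\,\dist_A(x,x')^2)$, and there are at least $L/(2b)$ full batches. Since $\dist_A(x,x')\le\|d\|$, Lemma~\ref{lem:mle} applies with $\dist^2=c\nu L\,\dist_A^2$. \qed

\subsection{Proof of Theorem~\ref{thm:fourier}}

Let $\Omega$ be the set of frequencies kept, and let $w(\xi)=\#\{(\omega,\omega')\in\Omega^2:\omega-\omega'=\xi\}$. With probability at least $3/4$, the following three statements hold.
\begin{enumerate}
\item[(a)] $pn/2\le m\le2pn$. This is Chernoff's bound.
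\item[(b)] $w(\xi)\ge cm^2/n$ for every $\xi$. For $\xi\ne0$, the frequency group contains at least $n/3$ disjoint pairs $\{\omega,\omega+\xi\}$. They are kept independently with probability $p^2$. At least $p^2n/6$ of them are kept, except with probability $e^{-p^2n/24}\le n^{-2}$. Also $w(0)=m$.
\item[(c)] Every submatrix $A_S$ with $s=\lfloor cpn/\log^4n\rfloor$ columns satisfies $\|A_S\|^2\le2pn$. This is the upper restricted isometry bound of \citet{RV}, which holds with probability at least $0.9$ if $c$ is small.
\end{enumerate}

\noindent\textbf{Lower bound.}
The bounds \eqref{eq:cond} hold for $A$. We repeat Section~\ref{sec:fisher} with $b=1$, replacing Lemma~\ref{lem:split} as follows. The numbers $u_i=a_i^*\gamma a_i$ are nonnegative and sum to $n\tau$, where $\tau=\tr\gamma\le C_1T$. By (a) and (c), the $s$ largest of them sum to at most $4m\tau$. Each of the others is therefore at most $4m\tau/s$. Thus
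\[
u=v+v',\qquad\|v\|^2\le4mn\tau^2/s,\qquad\|v'\|_1\le4m\tau .
\]
Inequality \eqref{eq:trunc} holds for this decomposition without its first term, by centering at $0$ instead of $\E\tau$. With $j_*=1$ and \eqref{eq:T}, it gives
\[
n^2\tr F\le C\Bigl(\frac{mn}s(\mu+\mu^2)+m^2\mu+nm^2\nu^2\Bigr).
\]
Dividing by $n^3J=nm\mu$ yields $\tr F\le CnJ\eta_1\log^4n$. The argument of Section~\ref{sec:conclude} now proves the first claim.

\medskip\noindent\textbf{Upper bound.}
Let $\tilde v$ be the unnormalized Fourier transform of $v\in\R^n$. The entries of $A\diag(v)A^*$ are $\tilde v(\omega-\omega')$. By (b) and Parseval's identity,
\[
\hs{O_l(v)}^2=\frac1{n^2}\sum_\xi w(\xi)|\tilde v(\xi)|^2\ge\frac{cm^2}{n^2}\|v\|^2 .
\]
So the conclusion of Lemma~\ref{lem:gram} holds in every batch. We also have $\|a_i\|^2=m$ and $AA^*=nI$, so \eqref{eq:chi} holds. The receiver of Section~\ref{sec:joint} therefore has efficiency $\min(1,bm\nu/n)=1$, and Lemma~\ref{lem:mle} proves the second claim. \qed

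\end{document}
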